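\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\av}{\mathsf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Lempel--Ziv parsing and the Shannon--McMillan--Breiman theorem for ergodic quantum sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies universal data compression for ergodic quantum spin systems with finitely many levels per site. Johnson and Suhov recovered the von Neumann entropy rate $h$ of an ideal gas from the Lempel--Ziv parsing of its occupation numbers. We replace these by a fixed family of commuting observables, which depends neither on the state nor on a basis. For every ergodic state of a spin chain, parsing their values gives $h$ almost surely. Run coherently, the procedure is a lossless code with circuits of polynomial size. The main step is a quantum Shannon--McMillan--Breiman theorem: for every ergodic state on $\Z^d$, with density matrices $\rho_n$ on cubes of side $n$, the operators $-n^{-d}\log\rho_n$ converge to $h$ almost uniformly. We also show that a code which announces its length classically, and has entanglement fidelity tending to one, can come within any fixed $\delta>0$ of $h$ on all ergodic chains, but cannot attain $h$ on all of them.
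\end{abstract}

\section{Introduction}\label{sec:intro}

This paper takes up the programme of Johnson and Suhov \cite{js1,js2}. For ideal lattice gases, they showed that the Lempel--Ziv algorithm \cite{zl}, applied to the occupation numbers of one random eigenvector, finds the von Neumann entropy rate almost surely. Their method needs a string of quantum numbers adapted to the Hamiltonian. We show that one choice of quantum numbers serves for every ergodic spin chain, integrable or not.

We place a copy of $\C^q$, $2\leq q<\infty$, at each site of $\Z^d$. An operator is \emph{local} if it acts on finitely many sites, and $\alg$ is the norm closure of the local operators. Write $T^x$ for translation by $x$, and set
$$\Lambda_n=\{0,\ldots,n-1\}^d,\qquad \av_n a=n^{-d}\sum_{x\in\Lambda_n}T^xa .$$
A source is a state $\omega$ on $\alg$. Its density matrix in a finite set $\Lambda$ is $\rho_\Lambda$, and $\rho_n=\rho_{\Lambda_n}$.

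\begin{assumption}\label{ass:erg}
The state $\omega$ is translation invariant and ergodic: for each self-adjoint local $a$, we have $\omega\big((\av_na-\omega(a))^2\big)\to0$.
\end{assumption}

Equivalently, $\omega$ is an extreme invariant state (see Section 4.3 of \cite{br}). No mixing or faithfulness is required. With natural logarithms and $S(\rho)=-\tr\rho\log\rho$, the von Neumann entropy rate is $h=\lim n^{-d}S(\rho_n)$. We write $\ind[\,\cdot\,]$ for spectral projections and $H(\cdot)$ for Shannon entropy.

The quantum numbers come from Schur--Weyl duality (see \cite{gw}). Take $m$ consecutive blocks of $k$ sites, and let $D=q^k$. The permutations of the first $t$ blocks split $(\C^D)^{\otimes m}$ into isotypic components, labelled by Young diagrams $\lambda(t)$ with $t$ boxes and at most $D$ rows. The observables $\lambda(1),\ldots,\lambda(m)$ commute, and $\lambda(t)$ comes from $\lambda(t-1)$ by adding one box, say in row $Y_t$. This defines a string
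$$\mathbf Y=(Y_1,\ldots,Y_m)\in\{1,\ldots,D\}^m .$$
Measuring $\mathbf Y$ amounts to measuring, for each $t$, the sum of the operators that swap block $t$ with an earlier block. Thus each block is compared with its predecessors, and no basis of $\C^q$ is involved.

The Lempel--Ziv parsing cuts a string into words, each being the shortest that has not yet occurred as a word; the last may be a repeat. Let $C(\mathbf Y)$ be the number of words. For $d=1$, divide the sites $0,1,2,\ldots$ into consecutive segments, the $i$th consisting of
$$m_i=\lceil i^{1/10}\rceil+1\quad\mbox{blocks of length}\quad k_i=\lceil\sqrt{\log m_i}\,\rceil .$$
This segment has length $L_i=k_im_i$ and carries a string $\mathbf Y^{(i)}$. Put
\begin{equation}
n_j=\sum_{i\leq j}L_i,\qquad W_i=C(\mathbf Y^{(i)})\log m_i,\qquad X_j=\frac1{n_j}\sum_{i\leq j}W_i .
\end{equation}
All these observables commute, so $\omega$ gives them a joint law. Our main result is as follows.

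\begin{theorem}\label{thm:main}
Let $d=1$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:erg}, $X_j\to h$ almost surely and in mean square.
\item[(ii)] There is an isometry, independent of $\omega$, from the first $n_j$ sites into a register of qubits, with the following property. On each joint eigenspace of $\mathbf Y^{(1)},\ldots,\mathbf Y^{(j)}$, it leaves all but the first $\ell$ qubits in state $|0\rangle$, where $\ell\log2=n_jX_j+o(n_j)$ uniformly. It can be implemented to accuracy $\epsilon$ by a circuit of size polynomial in $n_j$ and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

Convergence in mean square says that a random eigenvector of $\rho_{n_j}$ is nearly an eigenvector of $X_j$ with eigenvalue $h$. Proposition \ref{prop:gibbs} gives the corresponding statement for finite-volume Gibbs ensembles, including canonical ones.

In the classical theory, almost sure statements of this kind rest on Breiman's theorem, and we need its quantum form. Define the \emph{information operator} $I_\Lambda$ to be $-\log\rho_\Lambda$ on the range of $\rho_\Lambda$ and $0$ on its kernel, and let $I_n=I_{\Lambda_n}$. In general the $I_n$ do not commute, and have no joint law. We use the standard substitute for the expected supremum of a sequence (see \cite{jx}).

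\begin{definition}
A \emph{part} of a positive functional $\zeta$ on $\alg$ is a linear functional $\psi$ with $0\leq\psi\leq\zeta$. For self-adjoint $Z_n\in\alg$, let
$$M_\zeta(Z_n:n\in F)=\sup\Big\{\sum_{n\in F}\psi_n(Z_n):\ \psi_n\geq0,\ \sum_{n\in F}\psi_n\leq\zeta\Big\},$$
where only finitely many $\psi_n$ are non-zero. A sequence $Z_n\geq0$ is \emph{negligible} if $M_\omega(Z_n:n\geq N)\to0$ as $N\to\infty$.
\end{definition}

One can think of an adversary who measures the environment of the source and then chooses $n$. For a classical source and classical variables $Z_n\geq0$, we have $M_\omega(Z_n:n\geq N)=\ep\sup_{n\geq N}Z_n$.

\begin{theorem}\label{thm:smb}
For any $d\geq1$, under Assumption \ref{ass:erg}, the sequence $(n^{-d}I_n-h)^2$ is negligible. In particular $n^{-d}I_n\to h$ almost uniformly. That is, if $\pi$ is the GNS representation of $\omega$, then for each $\epsilon>0$ there is a projection $e\in\pi(\alg)''$ with
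$$\omega(e)\geq1-\epsilon\qquad\mbox{and}\qquad\lim_{n\to\infty}\big\|\big(n^{-d}\pi(I_n)-h\big)e\big\|=0 .$$
\end{theorem}

The length $\ell$ in Theorem \ref{thm:main} is an observable, and a sender who wants to know how many qubits to transmit must measure it. A \emph{variable-length code} consists, for each $n$, of an instrument on $n$ sites, which outputs an integer $l$ together with $l$ qubits, and of a decoding channel for each $l$. Its rate is the random variable $r_n=(l\log2)/n$. If $K_{l,a}$ are Kraus operators for encoding with outcome $l$ followed by decoding, its entanglement fidelity is
$$\mathcal F_n(\omega)=\sum_{l,a}|\tr\rho_nK_{l,a}|^2 .$$

\begin{theorem}\label{thm:length}
Let $d=1$.
\begin{enumerate}
\item[(i)] For each $\delta>0$ there is a variable-length code such that, for every ergodic $\omega$, $\mathcal F_n(\omega)\to1$ and $\pr(r_n\leq h+\delta)\to1$.
\item[(ii)] No single code has this property for all $\delta>0$. Moreover, if $r_n\to h$ in probability for every ergodic source, then $\liminf\mathcal F_n(\omega)=0$ for some ergodic $\omega$.
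\end{enumerate}
\end{theorem}

The closest earlier result to Theorem \ref{thm:smb} is the quantum Shannon--McMillan theorem of Bjelakovi\'c, Kr\"uger, Siegmund-Schultze and Szko{\l}a \cite{bkss}, which gives convergence in probability. In \cite{bkss2} the same authors obtain a chained family of typical subspaces, as a quantum version of Breiman's theorem. To our knowledge, almost uniform convergence of the information operators themselves has not been proved for general ergodic states. For classical sources, Theorem \ref{thm:smb} gives the theorem of Ornstein and Weiss \cite{ow} for cubes in $\Z^d$.

On the coding side, Kaltchenko and Yang \cite{ky} proved that there are fixed-rate codes for all ergodic sources with entropy rate below a known bound. For IID sources, Jozsa and Presnell \cite{jp} and Bennett, Harrow and Lloyd \cite{bhl} gave universal algorithms, and \cite{jp} asks for a quantum form of the Lempel--Ziv idea that is not tied to a basis. Theorem \ref{thm:main} provides one. Its use of Young diagrams follows Keyl and Werner \cite{kw}, Hayashi and Matsumoto \cite{hm} and Hayashi \cite{hayashi}. The variable-length codes of \cite{hm} attain $h$ with vanishing error for all IID sources; Theorem \ref{thm:length} shows that no code does so for all ergodic ones.

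The proofs are organised around three lemmas. Assumption \ref{ass:erg} is in force unless we say otherwise. The first two lemmas form a sandwich, in the manner of Algoet and Cover \cite{ac}.

\begin{lemma}\label{lem:upper}
The sequence $(n^{-d}I_n-h)_+^2$ is negligible.
\end{lemma}

\begin{lemma}\label{lem:lower}
The sequence $(h-n^{-d}I_n)_+$ is negligible.
\end{lemma}

Lemma \ref{lem:lower} is the central point. Its classical proof uses conditional probabilities given the infinite past, which a quantum state does not have. We obtain what is needed by applying strong subadditivity to the parts of $\omega$. The third lemma concerns the parsing.

\begin{lemma}\label{lem:parse}
Let $d=1$. Then $0\leq W_i\leq(3+\log q)L_i$, and for each $t$,
\begin{equation}\label{eq:rank}
\tr\ind[X_j\leq t]\leq\exp(tn_j+o(n_j)),
\end{equation}
with the trace taken on the first $n_j$ sites. For each $\epsilon>0$ there is a local $u\geq0$ with $\omega(u)\leq h+\epsilon$ such that, as operators,
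\begin{equation}\label{eq:opbd}
X_j\leq\av_{n_j}u+o(1).
\end{equation}
\end{lemma}

Section \ref{sec:negl} develops the maximal estimates and proves Lemma \ref{lem:upper}. Section \ref{sec:ssa} proves Lemma \ref{lem:lower} and Theorem \ref{thm:smb}. Lemma \ref{lem:parse} and Theorem \ref{thm:main}(ii) are proved in Section \ref{sec:parse}, Theorem \ref{thm:main}(i) in Section \ref{sec:erase}, and Theorem \ref{thm:length} in Section \ref{sec:length}.

\section{Properties of negligible sequences}\label{sec:negl}

The tools in Propositions \ref{prop:dual}--\ref{prop:erg} belong to non-commutative ergodic theory, and go back to Lance \cite{lance}, Yeadon \cite{yeadon}, Conze and Dang-Ngoc \cite{cdn} and Goldstein \cite{goldstein}. We give proofs, since we need them in terms of parts and for states that need not be faithful.

Some rules follow directly from the definition. Sums and positive multiples of negligible sequences are negligible. A sequence $Z_n\geq0$ is negligible if $\sum\omega(Z_n)<\infty$. It is also negligible if for each $\epsilon>0$ there is a negligible $Z_n'$ with $Z_n\leq\epsilon+Z_n'$ for large $n$. In particular, if $Z_n^2$ is negligible then so is $|Z_n|$. We shall also use, for $Z\geq0$ and a projection $e$,
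\begin{equation}\label{eq:pinch}
Z\leq2eZe+2(1-e)Z(1-e),
\end{equation}
which holds because the difference is $(2e-1)Z(2e-1)$.

\begin{proposition}\label{prop:dual}
For finite $F$,
$$M_\zeta(Z_n:n\in F)=\inf\{\zeta(c):\ c\geq0,\ c\geq Z_n\mbox{ for all }n\in F\},$$
and the infimum may be restricted to local $c$.
\end{proposition}
\begin{proof}
Call the right side $p(Z)$. Clearly $M_\zeta\leq p(Z)$. The function $p$ is sublinear on self-adjoint families, so by the Hahn--Banach theorem there is a linear functional $Z'\mapsto\sum\psi_n(Z'_n)$ which is at most $p$ and equals $p$ at $Z$. As $p$ vanishes on families of negative operators, each $\psi_n$ is positive. Testing on $(a,\ldots,a)$ with $a\geq0$ gives $\sum\psi_n\leq\zeta$. For the last claim, approximate $c$ in norm and add a small constant.
\end{proof}

\begin{proposition}\label{prop:au}
If $Z_n$ is self-adjoint and $Z_n^2$ is negligible, then $Z_n\to0$ almost uniformly.
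\end{proposition}
\begin{proof}
Choose $N_k$ with $M_\omega(Z_n^2:n\geq N_k)<4^{-k}$. For $k\leq K$, take a local $c_{k,K}\geq0$ with $\omega(c_{k,K})\leq4^{-k}$ which dominates $Z_n^2$ for $N_k\leq n\leq K$. Let $e_K=\ind[\sum_{k=1}^K2^kc_{k,K}\leq1/\epsilon]$. Then $\omega(1-e_K)\leq\epsilon$, and $\|Z_ne_K\|^2\leq2^{-k}/\epsilon$ for these $n$ and $k$.

A weak cluster point $f$ of the $\pi(e_K)$ therefore has $0\leq f\leq1$, $\omega(1-f)\leq\epsilon$ and $\|\pi(Z_n)f\|\to0$. Put $e=\ind[f\geq1/2]$. Then $1-e\leq2(1-f)$ and $\|\pi(Z_n)e\|\leq2\|\pi(Z_n)f\|$.
\end{proof}

For bounded sequences, it is enough to control a large part of $\omega$.

\begin{proposition}\label{prop:large}
Let $0\leq Z_n\leq K$. Suppose that for each $\eta>0$ there is an $N$ such that, for every $N'\geq N$, some part $\zeta$ of $\omega$ has
$$\zeta(1)\geq1-\eta,\qquad M_\zeta(Z_n:N\leq n\leq N')\leq\eta .$$
Then $Z_n$ is negligible.
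\end{proposition}
\begin{proof}
Take a local $c$ dominating these $Z_n$, with $\zeta(c)\leq2\eta$, and let $e=\ind[c\leq\sqrt\eta]$. Then $\omega(1-e)\leq2\sqrt\eta+\eta$. By (\ref{eq:pinch}), $Z_n\leq2\sqrt\eta+2K(1-e)$. Hence
$$M_\omega(Z_n:N\leq n\leq N')\leq2\sqrt\eta+2K(2\sqrt\eta+\eta),$$
uniformly in $N'$.
\end{proof}

\begin{proposition}\label{prop:max}
There is a constant $\kappa=\kappa(d)$ such that, given $y\geq0$ in $\alg$, $\eta>0$ and $N'$, some part $\zeta$ of $\omega$ has $\zeta(1)\geq1-\kappa\,\omega(y)/\eta$ and
$$\psi(\av_ny)\leq\eta\,\psi(1)\quad\mbox{for all parts $\psi$ of $\zeta$ and all }n\leq N'.$$
\end{proposition}
\begin{proof}
Let $\Theta$ be the average of $T^x$ over $x\in\{-1,0,1\}^d$. By the local central limit theorem, the coefficient of $T^x$ in $\Theta^k$ is at least a constant times $n^{-d}$ for $x\in\Lambda_n$ and $n^2\leq k<2n^2$. So for a suitable $\kappa$,
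\begin{equation}\label{eq:walk}
\av_ny\leq\frac{\kappa}{2n^2}\sum_{0\leq k<2n^2}\Theta^ky .
\end{equation}
Put $v=y-\eta/\kappa$ and $s_r=\sum_{0\leq k<r}\Theta^kv$. By weak-$*$ compactness, we can maximise $\sum_r\varphi_r(s_r)$ over positive functionals $\varphi_r$, $1\leq r\leq2N'^2$, with $\sum\varphi_r\leq\omega$. Fix a maximiser.

We have $s_r=v+\Theta s_{r-1}$, and the shifted family $(\varphi_{r+1}\circ\Theta)_r$ is also admissible. Maximality thus gives $\sum\varphi_r(v)\geq0$, so that $\sum\varphi_r(1)\leq\kappa\,\omega(y)/\eta$. Let $\zeta=\omega-\sum\varphi_r$. Any part $\psi$ of $\zeta$ may be added to any one $\varphi_r$, so maximality also gives $\psi(s_r)\leq0$. Take $r=2n^2$ and use (\ref{eq:walk}).
\end{proof}

\begin{proposition}\label{prop:erg}
For self-adjoint local $a$, the sequence $(\av_na-\omega(a))^2$ is negligible.
\end{proposition}
\begin{proof}
Given $\eta$, choose $k$ so that $b=\av_ka-\omega(a)$ has $\omega(b^2)\leq\eta^2/\kappa$. The difference between $\av_nb$ and $\av_na-\omega(a)$ tends to $0$ in norm, and $(\av_nb)^2\leq\av_n(b^2)$ by operator convexity. So $(\av_na-\omega(a))^2\leq\av_n(b^2)+\eta$ for large $n$. Apply Proposition \ref{prop:max} to $b^2$, and then Proposition \ref{prop:large} with $2\eta$.
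\end{proof}

Next we build a local Hamiltonian whose low-energy subspace is typical.

\begin{proposition}\label{prop:ham}
For each $\epsilon>0$ there are an integer $b$ and an operator $u\geq0$ on $\Lambda_b$, with $\omega(u)\leq h+\epsilon$, such that
$$J_n=\sum_{x:\,x+\Lambda_b\subseteq\Lambda_n}T^xu\qquad\mbox{satisfies}\qquad\log\tr e^{-J_n}\leq2db\,n^{d-1}\log q .$$
\end{proposition}
\begin{proof}
Choose $b$ with $S(\rho_b)+\log2\leq b^d(h+\epsilon)$. Let $\sigma=(\rho_b+q^{-b^d})/2$ and $u=-b^{-d}\log\sigma$, so that $\omega(u)\leq h+\epsilon$. Sorting $x$ by its class modulo $b\Z^d$ writes $J_n$ as the average of $b^d$ operators $J$, each a sum of copies of $-\log\sigma$ on disjoint cubes. For each of them $\tr e^{-J}=q^s$, where $s\leq2db\,n^{d-1}$ counts the uncovered sites. Now use the convexity of $J\mapsto\log\tr e^{-J}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
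Fix $\epsilon>0$, take $u$ as above, and set
$$Q_n=\ind[J_n\leq(h+2\epsilon)n^d],\qquad P_n=\ind[I_n>(h+3\epsilon)n^d].$$
We have $1-Q_n\leq\epsilon^{-2}(n^{-d}J_n-\omega(u))^2$ and $\|n^{-d}J_n-\av_nu\|\to0$. So $1-Q_n$ is negligible, by Proposition \ref{prop:erg}. Further,
$$\omega(P_nQ_nP_n)\leq e^{-(h+3\epsilon)n^d}\tr Q_n\leq e^{-\epsilon n^d+O(n^{d-1})}.$$
For a part $\psi$ of $\omega$, the Cauchy--Schwarz inequality gives
\begin{align*}
\psi(P_n)&\leq|\psi(P_nQ_n)|+|\psi(P_n(1-Q_n))|\\
&\leq\omega(P_nQ_nP_n)^{1/2}+\tfrac12\psi(P_n)+\tfrac12\psi(1-Q_n).
\end{align*}
The first term is summable in $n$, so $P_n$ is negligible. Finally, with $K=2+\log q$,
$$(n^{-d}I_n-h)_+^2\leq9\epsilon^2+K^2P_n+(n^{-d}I_n)^2\,\ind[I_n>Kn^d].$$
The last operator has expectation at most $q^{n^d}\sup_{t\geq K}t^2e^{-tn^d}=K^2e^{-2n^d}$, which is summable.
\end{proof}

\section{Strong subadditivity and conditional information}\label{sec:ssa}

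In this section we show that conditional information operators converge as the past grows, and that their translates bound $I_n$ from below. Lemma \ref{lem:lower} then follows from Proposition \ref{prop:max}.

Let $\varphi$ be a state with $\varphi\leq K\omega$, and write $\varphi_\Lambda$ for its density matrices. For a finite set $B$ and a site $x\notin B$, put
$$I_{x|B}=I_{B\cup\{x\}}-I_B,\qquad S_\varphi(x|B)=S(\varphi_{B\cup\{x\}})-S(\varphi_B).$$
The quantity $\Delta_\Lambda=\varphi(I_\Lambda)-S(\varphi_\Lambda)$ is the relative entropy of $\varphi_\Lambda$ with respect to $\rho_\Lambda$, and
\begin{equation}\label{eq:basic}
\varphi(I_{x|B})=S_\varphi(x|B)+\Delta_{B\cup\{x\}}-\Delta_B .
\end{equation}
We use three standard facts (see \cite{lr,op}). By strong subadditivity, $S_\varphi(x|B)$ decreases as $B$ grows. Relative entropy cannot increase under a channel, so $\Delta_\Lambda$ increases with $\Lambda$. Finally, $0\leq\Delta_\Lambda\leq\log K$.

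The first proposition is a quantum counterpart of Pinsker's bound on the mean absolute value of a log-likelihood ratio. Its constant does not depend on the sizes of the sets.

\begin{proposition}\label{prop:pinsker}
Let $B\subseteq B'$ be finite, $x\notin B'$, and $y=I_{x|B}-I_{x|B'}$. Suppose that $\gamma=S_\omega(x|B)-S_\omega(x|B')$ is at most $1$. Then $|\psi(y)|\leq3\sqrt\gamma$ for every part $\psi$ of $\omega$.
\end{proposition}
\begin{proof}
Note that $\omega(y)=\gamma$. We may assume that $p=\psi(1)$ lies in $(0,1)$. For $|t|\leq1$,
$$\varphi=\omega+t(\psi-p\,\omega)=(1+t(1-p))\,\psi+(1-tp)(\omega-\psi)$$
is a state with $\varphi\leq2\omega$. Both $\varphi$ and $\omega$ are mixtures of $\psi/p$ and $(\omega-\psi)/(1-p)$, the first weight being $p+tp(1-p)$ and $p$ respectively. So every $\Delta_\Lambda$ is at most the relative entropy of these two-point distributions. That is at most their $\chi^2$ divergence, $t^2p(1-p)\leq t^2$.

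By (\ref{eq:basic}) and strong subadditivity,
$$\gamma+t(\psi(y)-p\gamma)=\varphi(y)\geq-(\Delta_{B'\cup\{x\}}-\Delta_{B'})\geq-t^2 .$$
Taking $t=\pm\sqrt\gamma$, or $t\to0$ if $\gamma=0$, gives $|\psi(y)-p\gamma|\leq2\sqrt\gamma$.
\end{proof}

Order $\Z^d$ lexicographically, and call a finite subset of $\{x:x<0\}$ a \emph{past}. For any past $B$, the chain rule and strong subadditivity give $S(\rho_n)\leq n^dS_\omega(0|B)+O(n^{d-1})$. Hence
\begin{equation}\label{eq:above}
\omega(I_{0|B})=S_\omega(0|B)\geq h .
\end{equation}
Let $\gamma(B)=S_\omega(0|B)-\inf_{B'}S_\omega(0|B')$, with the infimum over all pasts. It decreases to $0$ as $B$ grows.

\begin{proposition}\label{prop:below}
Let $B$ be a past with $\gamma(B)\leq1$, and let $\psi$ be a part of $\omega$ with $\psi(1)=p>0$. Then
$$n^{-d}\psi(I_n)\geq\psi(\av_nI_{0|B})-n^{-d}p\log(1/p)-3\sqrt{\gamma(B)} .$$
\end{proposition}
\begin{proof}
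Let $\varphi=\psi/p$, $\Gamma=\Lambda_n\cup(\Lambda_n+B)$ and $\Gamma_x=\{z\in\Gamma:z<x\}$. By the chain rule, strong subadditivity and (\ref{eq:basic}),
\begin{align*}
\varphi(I_n)&\geq S(\varphi_{\Lambda_n})=\sum_{x\in\Lambda_n}S_\varphi(x|\Gamma_x\cap\Lambda_n)\geq\sum_{x\in\Lambda_n}S_\varphi(x|\Gamma_x)\\
&=\sum_{x\in\Lambda_n}\varphi(I_{x|\Gamma_x})-\sum_{x\in\Lambda_n}\big(\Delta_{\Gamma_x\cup\{x\}}-\Delta_{\Gamma_x}\big).
\end{align*}
The terms of the last sum are non-negative. Extended over all $x\in\Gamma$, it telescopes to $\Delta_\Gamma\leq\log(1/p)$. For $x\in\Lambda_n$, the set $\Gamma_x-x$ is a past containing $B$. So Proposition \ref{prop:pinsker} and translation invariance give
$$\psi(I_{x|\Gamma_x})\geq\psi(T^xI_{0|B})-3\sqrt{\gamma(B)} .$$
Multiply the first display by $p\,n^{-d}$ and substitute.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The sequence is bounded by $h$, so we verify the condition of Proposition \ref{prop:large}. Fix $\eta\in(0,1)$. Choose a past $B_0$ with $\gamma(B_0)\leq1$ and $3\sqrt{\gamma(B_0)}<\eta^2/\kappa$. Put $a_0=I_{0|B_0}$ and $Z_n=|\av_na_0-\omega(a_0)|$. By Proposition \ref{prop:erg} and Lemma \ref{lem:upper}, we can choose $N$ so that each of
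$$M_\omega(Z_n:n\geq N),\qquad M_\omega\big((n^{-d}I_n-h)_+:n\geq N\big),\qquad\sum_{n\geq N}e^{-\eta n^d}$$
is at most $\eta$.

Now let $N'\geq N$. Choose a past $B_1\supseteq B_0$ with $3\sqrt{\gamma(B_1)}\leq\eta/N'$, and put $a_1=I_{0|B_1}$. By Propositions \ref{prop:pinsker} and \ref{prop:dual}, there is a $c\geq0$ with $c\geq a_0-a_1$ and $\omega(c)\leq\eta^2/\kappa$. Proposition \ref{prop:max}, applied to $c$, gives a part $\zeta$ with $\zeta(1)\geq1-\eta$.

Let $\psi$ be a part of $\zeta$ of mass $p$, and let $N\leq n\leq N'$. By (\ref{eq:above}),
$$\psi(\av_na_1)\geq\psi(\av_na_0)-\eta p\geq hp-\psi(Z_n)-\eta p .$$
Insert this in Proposition \ref{prop:below}, and use $p\log(1/p)\leq tp+e^{-t}$ with $t=\eta n^d$. We obtain
$$\psi(h-n^{-d}I_n)\leq\psi(Z_n)+2\eta p+e^{-\eta n^d}+\eta/N' .$$
Summing over a family $\psi_n$ with $\sum\psi_n\leq\zeta$ shows that $M_\zeta(h-n^{-d}I_n:N\leq n\leq N')\leq5\eta$. Since
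$$(h-n^{-d}I_n)_+=(h-n^{-d}I_n)+(n^{-d}I_n-h)_+,$$
the condition of Proposition \ref{prop:large} holds with $6\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smb}]
We have $(n^{-d}I_n-h)^2\leq(n^{-d}I_n-h)_+^2+h\,(h-n^{-d}I_n)_+$. Apply Lemmas \ref{lem:upper} and \ref{lem:lower}, and then Proposition \ref{prop:au}.
\end{proof}

We shall use the theorem through the following converse to the coding theorem.

\begin{corollary}\label{cor:rank}
If $R_n$ are projections on $\Lambda_n$ with $\limsup n^{-d}\log\tr R_n<h$, then $R_n$ is negligible.
\end{corollary}
\begin{proof}
Take $\epsilon>0$ with $\tr R_n\leq e^{(h-2\epsilon)n^d}$ for large $n$, and let $P_n=\ind[I_n\geq(h-\epsilon)n^d]$. Then $\omega(P_nR_nP_n)\leq e^{-\epsilon n^d}$ for large $n$, and $1-P_n\leq\epsilon^{-2}(n^{-d}I_n-h)^2$. By (\ref{eq:pinch}), $R_n\leq2P_nR_nP_n+2(1-P_n)$.
\end{proof}

\section{The Lempel--Ziv parsing of the quantum numbers}\label{sec:parse}

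From here on $d=1$. We first work in one segment and omit the index $i$. Note that $k\to\infty$, $k=o(\log m)$ and $D=m^{o(1)}$.

We need the following facts from \cite{gw}. The eigenspace of a string $\mathbf Y$, when non-zero, is one copy of the irreducible representation $V_\lambda$ of $GL(D)$ with $\lambda=\lambda(m)$. It has an orthonormal basis indexed by Gelfand--Tsetlin patterns, each consisting of at most $D^2$ integers between $0$ and $m$. Every weight of $V_\lambda$ is majorised by $\lambda$. Observe also that $\lambda/m$ is the empirical distribution of the letters of $\mathbf Y$.

\begin{proposition}\label{prop:ziv}
For every invertible density matrix $\tau$ on one block,
$$W\leq mH(\lambda/m)+3m\leq-\log\tau^{\otimes m}+3m .$$
\end{proposition}
\begin{proof}
The first bound is a form of Ziv's inequality. Let $w_1,\ldots,w_c$ be the words other than the last, so that they are distinct and $c=C(\mathbf Y)-1\geq1$. Let $\nu(w)$ be the probability of $w$ under independent letters of law $\lambda/m$. Then $\sum_r\nu(w_r)/(2|w_r|^2)\leq\sum_{s\geq1}1/(2s^2)\leq1$. By concavity of the logarithm,
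$$c\log c\leq\sum_r\log\frac{2|w_r|^2}{\nu(w_r)}\leq mH(\lambda/m)+c\log2+2c\log(m/c).$$
Since $c\log(m/c)\leq m/e$, this gives $c\log m\leq mH(\lambda/m)+2m$. The last word adds $\log m\leq m$.

For the second bound, $\tau^{\otimes m}$ preserves each eigenspace of $\mathbf Y$. If $\tau$ has eigenvalues $\tau_a$, then the eigenvalues of $-\log\tau^{\otimes m}$ on that eigenspace are $-\sum_a\mu_a\log\tau_a$, for weights $\mu$ of $V_\lambda$. Each is at least $mH(\mu/m)$, which by majorisation is at least $mH(\lambda/m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parse} and Theorem \ref{thm:main}(ii)]
The bound on $W_i$ follows from $H(\lambda/m)\leq k\log q$. For (\ref{eq:opbd}), take $u$ from Proposition \ref{prop:ham} and $\tau=e^{-J_k}/\tr e^{-J_k}$. Then $-\log\tau\leq J_k+2b\log q$. As $u\geq0$, Proposition \ref{prop:ziv} gives $W\leq\sum_xT^xu+O(m)$, with $x$ running over the segment. Sum over segments, using $m_i=o(L_i)$.

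To construct the code, describe each word by the index of its longest proper prefix among the earlier words and the empty word, followed by its last letter. Then append the Gelfand--Tsetlin pattern. This assigns to each basis vector of the segment a binary string of length
$$C(\mathbf Y)\big(\lceil\log_2m\rceil+\lceil\log_2D\rceil\big)+D^2\lceil\log_2(m+1)\rceil=\frac{W}{\log2}+o(L),$$
where we used $C(\mathbf Y)=O(L/\log m)$. Since $m$ is known, the code is prefix-free. Concatenating the codewords of the first $j$ segments and padding with zeros maps an orthonormal basis injectively to binary strings. This defines the isometry, and counting the strings of each length gives (\ref{eq:rank}).

Bacon, Chuang and Harrow \cite{bch} show that the change of basis which outputs $\mathbf Y$ and the pattern has circuits of accuracy $\epsilon$ and size polynomial in $m$, $D$ and $\log(1/\epsilon)$. The remaining map on strings and its inverse are computable in polynomial time. By Bennett's theorem \cite{bennett}, it has a reversible circuit of polynomial size which leaves no garbage.
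\end{proof}

These bounds also apply in the setting of \cite{js2}, where each volume has its own ensemble. Let $H_n$ be the sum of those translates of a fixed self-adjoint local operator which act within $\Lambda_n$; it may include a chemical potential. Let $\Xi_n=\tr e^{-\beta H_n}$. By Araki's theorem \cite{araki}, $f(\beta)=\lim n^{-1}\log\Xi_n$ is analytic, and the entropy rate is $h_\beta=f(\beta)-\beta f'(\beta)$.

\begin{proposition}\label{prop:gibbs}
Fix $\beta>0$. For each $n=n_j$, draw $\phi_j$ from an orthonormal eigenbasis of $H_n$, with probabilities at most $e^{o(n)}$ times the Gibbs probabilities. Then $\|(X_j-h_\beta)\phi_j\|\to0$ almost surely.
\end{proposition}

This covers conditioning on any value of a conserved particle number whose Gibbs probability is $e^{-o(n)}$.

\begin{proof}
Let $K_n=(\beta H_n+\log\Xi_n)/n$. Proposition \ref{prop:ziv} with $\tau=e^{-\beta H_k}/\Xi_k$ gives $X_j\leq K_n+o(1)$. Since $f$ is differentiable, Chernoff's bound shows that the eigenvalue of $K_n$ at $\phi_j$ is within $\epsilon$ of $h_\beta$, except with exponentially small probability. By the Borel--Cantelli lemma, $\limsup\langle\phi_j,X_j\phi_j\rangle\leq h_\beta$ almost surely.

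Each eigenvector in that window has probability at most $e^{-(h_\beta-\epsilon)n+o(n)}$. By (\ref{eq:rank}), the expectation of $\langle\phi_j,\ind[X_j\leq h_\beta-2\epsilon]\phi_j\rangle$ is therefore exponentially small. So $\langle\phi_j,(h_\beta-X_j)_+\phi_j\rangle\to0$ almost surely. Together these give $\langle\phi_j,|X_j-h_\beta|\phi_j\rangle\to0$, and the $X_j$ are uniformly bounded.
\end{proof}

\section{Erasures and almost sure convergence}\label{sec:erase}

Theorem \ref{thm:main}(i) does not follow directly from Theorem \ref{thm:smb}. Negligibility controls a time chosen by measuring the environment. The first time at which $X_j$ is atypical is found by measuring the chain itself, and this need not produce parts of $\omega$. To overcome this we hand a sparse random set of sites to the environment, just enough for it to estimate every $X_j$.

Fix $\theta\in(0,1/4)$. Take independent $0,1$-valued marks $\xi_{x,L}$, for $x\in\Z$ and $L\geq1$, with means $\theta L^{-3}$. Let $E$ be the union of the integer intervals $[x,x+L)$ with $\xi_{x,L}=1$. This set is a factor of an IID process, so it is stationary and mixing. Also $\pr(0\in E)\leq\theta\sum L^{-2}<2\theta$. By Birkhoff's theorem, almost surely
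\begin{equation}\label{eq:sparse}
|E\cap\Lambda_n|\leq2\theta n\quad\mbox{for all large }n.
\end{equation}

Consider a second chain, with site space $\C^q\oplus\C|\emptyset\rangle$. Let $\Phi_E$ map its observables into $\alg$ site by site, compressing to $\C^q$ at sites outside $E$, and applying $a\mapsto\langle\emptyset|a|\emptyset\rangle1$ at sites in $E$. This map is unital and completely positive, and its range acts only outside $E$. The \emph{erased source} is the invariant state $\widetilde\omega(a)=\ep\,\omega(\Phi_Ea)$.

\begin{proposition}\label{prop:erased}
The state $\widetilde\omega$ satisfies Assumption \ref{ass:erg}, and its entropy rate $\widetilde h$ is at least $h-2\theta\log q$.
\end{proposition}
\begin{proof}
For self-adjoint local $a$, put $\bar a=\ep\,\Phi_Ea$. For large $|x|$ we have $\Phi_E(a\,T^xa)=\Phi_E(a)\Phi_E(T^xa)$. Since $E$ is mixing, $\widetilde\omega(a\,T^xa)-\omega(\bar a\,T^x\bar a)\to0$ as $|x|\to\infty$. So the variance of $\av_na$ in $\widetilde\omega$ differs by $o(1)$ from that of $\av_n\bar a$ in $\omega$, which tends to $0$.

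The density matrix of $\widetilde\omega$ on $\Lambda_n$ is $\bigoplus_F\pr(E\cap\Lambda_n=F)\,\rho_{\Lambda_n\setminus F}$. By subadditivity, $S(\rho_{\Lambda_n\setminus F})\geq S(\rho_n)-|F|\log q$. Averaging over $F$ gives the bound on $\widetilde h$.
\end{proof}

Take the marks independent of the strings $\mathbf Y^{(i)}$. Call segment $i$ \emph{sampled} if $\xi_{n_{i-1},L_i}=1$, where $n_0=0$. A sampled segment lies inside $E$. Define
$$\widehat X_j=\frac1{n_j}\sum_{i\leq j}\frac{L_i^3}{\theta}\,\xi_{n_{i-1},L_i}\,W_i .$$
Given the strings, the summands are independent, with means $W_i$, and are $O(L_j^4)=j^{2/5+o(1)}$. As $n_j\geq j$, Hoeffding's inequality gives, for each $\epsilon>0$,
\begin{equation}\label{eq:hoeff}
\delta_j:=\pr(|\widehat X_j-X_j|>\epsilon)\leq\exp(-j^{1/5+o(1)}).
\end{equation}
This is summable, so $\widehat X_j-X_j\to0$ almost surely.

Suppose that $G_j$, $j\geq N$, are disjoint events, with $G_j$ determined by the marks and the strings of the sampled segments up to $j$. For fixed marks, we may regard the $G_j$ as mutually orthogonal projections acting within $E$. They commute with $X_j$ and with the range of $\Phi_E$. Hence the functionals
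\begin{equation}\label{eq:parts}
\psi_j(a)=\ep\,\omega\big(G_j\Phi_E(a)G_j\big)
\end{equation}
are positive, with $\psi_j(1)=\pr(G_j)$ and $\sum_j\psi_j\leq\widetilde\omega$. By Proposition \ref{prop:erased}, the results of Sections \ref{sec:negl} and \ref{sec:ssa} apply to them.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $\epsilon>0$. The law of $(X_j)$ does not depend on $\theta$, so we may choose $\theta$ as we please.

For the upper bound, take $u$ from Lemma \ref{lem:parse}, acting on $b$ sites. Let $\widetilde u$ equal $u$ on the subspace where none of these sites is erased, and $\|u\|$ on its complement. Then $\Phi_E(T^x\widetilde u)\geq T^xu$, and for small $\theta$,
$$\widetilde\omega(\widetilde u)\leq\omega(u)+2\theta b\|u\|\leq h+2\epsilon .$$
Put $Z_n=|\av_n\widetilde u-\widetilde\omega(\widetilde u)|$, which is negligible for $\widetilde\omega$ by Proposition \ref{prop:erg}. By (\ref{eq:opbd}), $X_j\leq h+3\epsilon+\Phi_E(Z_{n_j})$ for all large $j$ and every $E$.

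Let $G_j$ be the event that $j$ is the first index $\geq N$ with $\widehat X_j>h+5\epsilon$. For large $N$, (\ref{eq:hoeff}) and (\ref{eq:parts}) give
$$(h+4\epsilon)(\pr(G_j)-\delta_j)\leq\ep\,\omega(G_jX_jG_j)\leq(h+3\epsilon)\pr(G_j)+\psi_j(Z_{n_j}).$$
Summing over $j$,
$$\epsilon\sum_{j\geq N}\pr(G_j)\leq(h+4\epsilon)\sum_{j\geq N}\delta_j+M_{\widetilde\omega}(Z_n:n\geq n_N),$$
which tends to $0$ as $N\to\infty$. So $\limsup X_j=\limsup\widehat X_j\leq h+5\epsilon$ almost surely.

For the lower bound, write $n=n_j$ and $P_j=\ind[X_j\leq h-2\epsilon]$. For $F\subseteq\Lambda_n$, let $R_{j,F}$ be the range projection of the partial trace of $P_j$ over $F$. The Schmidt decomposition shows that
$$P_j\leq R_{j,F}\otimes1_F,\qquad\tr R_{j,F}\leq q^{|F|}\tr P_j .$$
The space of the second chain on $\Lambda_n$ is the direct sum, over erased sets $F$, of the spaces of the first on $\Lambda_n\setminus F$. On it, define $R_j=\bigoplus_{|F|\leq2\theta n}R_{j,F}$. By (\ref{eq:rank}),
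$$\limsup_j n_j^{-1}\log\tr R_j\leq h-2\epsilon+2\theta\log q+H(2\theta,1-2\theta).$$
For small $\theta$ this is less than $\widetilde h$. By Corollary \ref{cor:rank}, the sequence $R_j$ is negligible for $\widetilde\omega$.

Now let $G_j$ be the event that $j$ is the first index $\geq N$ with both $\widehat X_j<h-3\epsilon$ and $|E\cap\Lambda_{n_j}|\leq2\theta n_j$. The second condition ensures that $P_j\leq\Phi_E(R_j)$. Therefore
$$\pr(G_j)\leq\delta_j+\ep\,\omega(G_jP_jG_j)\leq\delta_j+\psi_j(R_j),$$
and the sum over $j\geq N$ tends to $0$. With (\ref{eq:sparse}), this gives $\liminf X_j\geq h-3\epsilon$ almost surely.

Thus $X_j\to h$ almost surely. As the $X_j$ are uniformly bounded, they also converge in mean square.
\end{proof}

\section{Measuring the length of the code}\label{sec:length}

A measurement of the length at a fixed resolution eventually has an almost certain outcome, and so causes little disturbance. Attaining $h$ exactly requires a resolution that improves with $n$, and a category argument shows that this is fatal for some ergodic source.

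\begin{proof}[Proof of Theorem \ref{thm:length}]
(i) Encode the complete segments in $\Lambda_n$ as in Theorem \ref{thm:main}(ii), and append the remaining $o(n)$ sites uncompressed. The total length $\ell$ satisfies $(\ell\log2)/n\to h$ in probability. Choose $U$ uniformly in $[0,\delta/2)$, and measure the least point $t$ of the grid $U+(\delta/2)\Z$ with $t\geq(\ell\log2)/n$. Send the first $\lceil nt/\log2\rceil$ qubits. The decoder pads with zeros and inverts the isometry.

Given $U$, the overall effect is a projective measurement, so the fidelity is the sum of the squares of its outcome probabilities. For almost every $U$, the grid misses $h$. Then one outcome, which is less than $h+\delta/2$, has probability tending to $1$. Both claims follow by bounded convergence.

(ii) We begin with the second assertion. Let $\mathcal M$ be the compact metrisable space of shift-invariant probability measures on $\{1,\ldots,q\}^\Z$. Regard them as states diagonal in the product basis; ergodic measures give ergodic states. The measures on single periodic orbits are dense in $\mathcal M$, and the ergodic measures form a dense $G_\delta$ (see Chapter 21 of \cite{dgs}).

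Take a periodic measure $\nu$. Let $\nu_t$ be obtained by replacing each letter, independently with probability $t$, by a uniform letter. Then $\nu_t$ is ergodic and tends to $\nu$ as $t\to0$. Its entropy rate is $H(1-t+t/q,t/q,\ldots,t/q)$, which is strictly increasing in $t$. Let $\mu$ be the average of $\nu_{t_1},\ldots,\nu_{t_s}$, for $s$ distinct small values $t_i$, and let $\rho_n^i$ be their density matrices. Then
$$\mathcal F_n(\mu)=s^{-2}\Big\|\sum_{i=1}^sv_i\Big\|^2,\qquad v_i=\big(\tr\rho_n^iK_{l,a}\big)_{l,a}.$$
By Cauchy--Schwarz, $\sum_a|v_i(l,a)|^2$ is at most the probability of outcome $l$ under $\nu_{t_i}$. So $\|v_i\|\leq1$. The rates converge to $s$ different limits, so the $v_i$ are asymptotically orthogonal, and $\limsup\mathcal F_n(\mu)\leq1/s$.

It follows that for each $s$ the set
$$\{\mu\in\mathcal M:\ \mathcal F_n(\mu)<2/s\mbox{ for some }n\geq s\}$$
is dense. It is open, since each $\mathcal F_n$ is continuous. By Baire's theorem some ergodic measure lies in all these sets, and for it $\liminf\mathcal F_n=0$.

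Finally, suppose that one code has the property in (i) for every $\delta>0$, and let $\omega$ be ergodic. We may choose each $K_{l,a}$ to have rank at most $2^l$. If $R$ is its range projection, then $|\omega(K_{l,a})|^2\leq\omega(R)\,\omega(K_{l,a}^*K_{l,a})$. Hence
$$\mathcal F_n(\omega)\leq\pr(r_n>h-\delta)+\max\{\omega(R):\tr R\leq e^{(h-\delta)n}\},$$
with the maximum over projections on $\Lambda_n$. By Corollary \ref{cor:rank}, the maximum tends to $0$. Since $\mathcal F_n(\omega)\to1$, we conclude that $r_n\to h$ in probability for every ergodic source. This contradicts the assertion just proved.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ac} P.~H. Algoet and T.~M. Cover. A sandwich proof of the Shannon--McMillan--Breiman theorem. \emph{Ann. Probab.} 16, 1988.

\bibitem{araki} H.~Araki. Gibbs states of a one dimensional quantum lattice. \emph{Comm. Math. Phys.} 14, 1969.

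\bibitem{bch} D.~Bacon, I.~L. Chuang and A.~W. Harrow. The quantum Schur and Clebsch--Gordan transforms: I. Efficient qudit circuits. \emph{Proc. ACM--SIAM SODA}, 2007.

\bibitem{bennett} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} 17, 1973.

\bibitem{bhl} C.~H. Bennett, A.~W. Harrow and S.~Lloyd. Universal quantum data compression via nondestructive tomography. \emph{Phys. Rev. A} 73, 2006.

\bibitem{bkss} I.~Bjelakovi\'c, T.~Kr\"uger, R.~Siegmund-Schultze and A.~Szko{\l}a. The Shannon--McMillan theorem for ergodic quantum lattice systems. \emph{Invent. Math.} 155, 2004.

\bibitem{bkss2} I.~Bjelakovi\'c, T.~Kr\"uger, R.~Siegmund-Schultze and A.~Szko{\l}a. Chained typical subspaces -- a quantum version of Breiman's theorem. arXiv preprint, 2003.

\bibitem{br} O.~Bratteli and D.~W. Robinson. \emph{Operator Algebras and Quantum Statistical Mechanics 1}. Springer, 2nd edition, 1987.

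\bibitem{cdn} J.-P. Conze and N.~Dang-Ngoc. Ergodic theorems for noncommutative dynamical systems. \emph{Invent. Math.} 46, 1978.

\bibitem{dgs} M.~Denker, C.~Grillenberger and K.~Sigmund. \emph{Ergodic Theory on Compact Spaces}. Lecture Notes in Math. 527, Springer, 1976.

\bibitem{goldstein} M.~S. Goldstein. Theorems on almost everywhere convergence in von Neumann algebras. \emph{J. Operator Theory} 6, 1981.

\bibitem{gw} R.~Goodman and N.~R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

\bibitem{hayashi} M.~Hayashi. Universal approximation of multi-copy states and universal quantum lossless data compression. \emph{Comm. Math. Phys.} 293, 2010.

\bibitem{hm} M.~Hayashi and K.~Matsumoto. Quantum universal variable-length source coding. \emph{Phys. Rev. A} 66, 2002. arXiv:quant-ph/0202001.

\bibitem{js1} O.~Johnson and Y.~Suhov. The von Neumann entropy and information rate for integrable quantum Gibbs ensembles. \emph{Quantum Computers and Computing} 3, 2002.

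\bibitem{js2} O.~Johnson and Y.~Suhov. The von Neumann entropy and information rate for integrable quantum Gibbs ensembles, 2. arXiv preprint, May 2003.

\bibitem{jp} R.~Jozsa and S.~Presnell. Universal quantum information compression and degrees of prior knowledge. \emph{Proc. R. Soc. Lond. A} 459, 2003. arXiv:quant-ph/0210196.

\bibitem{jx} M.~Junge and Q.~Xu. Noncommutative maximal ergodic theorems. \emph{J. Amer. Math. Soc.} 20, 2007.

\bibitem{ky} A.~Kaltchenko and E.-H. Yang. Universal compression of ergodic quantum sources. \emph{Quantum Inf. Comput.} 3, 2003. arXiv:quant-ph/0302174.

\bibitem{kw} M.~Keyl and R.~F. Werner. Estimating the spectrum of a density operator. \emph{Phys. Rev. A} 64, 2001.

\bibitem{lance} E.~C. Lance. Ergodic theorems for convex sets and operator algebras. \emph{Invent. Math.} 37, 1976.

\bibitem{lr} E.~H. Lieb and M.~B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. \emph{J. Math. Phys.} 14, 1973.

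\bibitem{op} M.~Ohya and D.~Petz. \emph{Quantum Entropy and Its Use}. Springer, 1993.

\bibitem{ow} D.~Ornstein and B.~Weiss. The Shannon--McMillan--Breiman theorem for a class of amenable groups. \emph{Israel J. Math.} 44, 1983.

\bibitem{yeadon} F.~J. Yeadon. Ergodic theorems for semifinite von Neumann algebras: I. \emph{J. London Math. Soc.} 16, 1977.

\bibitem{zl} J.~Ziv and A.~Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inform. Theory} 24, 1978.

\end{thebibliography}

\end{document}
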